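# SHARP BOUNDS ON THE GAINS FROM SHAPE AND NON-HOMOGENEITY IN A NON-UNIFORMLY COMPRESSED COLUMN

Claude

*Autonomous unpublished manuscript*

**Abstract**—A column, rigidly clamped at one end and free at the other, carries compressive axial loads which are distributed arbitrarily and do not depend on the design. Its bending stiffness is proportional to Young's modulus and to the $n$th power of the area. Let $G$ be the factor by which optimal shaping raises the buckling load, and $H$ the further factor obtained by also distributing the modulus optimally, its mean being fixed. With no pointwise bounds on the design, the set of all pairs $(G,H)$ produced by all loadings is determined exactly, for every $n>0$. For similar cross sections, $G\ge 4/3$ and $125/(12\pi^2)\le H\le 125\sqrt{3G}/(24\pi^2)$. The lower bounds are attained only by an end load, and the upper bound only by a single concentrated load. When pointwise bounds are imposed, the end load is shown still to give the least gain over the uniform column.

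## 1. INTRODUCTION

We ask how much the strength of a cantilever column can be improved by optimal design, and how the answer depends on the distribution of the axial load. Adali [1] maximized the buckling load under a general dead loading, first over the shape and then over the shape and Young's modulus together. He computed the improvement for several loadings, and the additional improvement due to the modulus for a uniform one (Figs. 2, 6, 8 and 9 of [1]). We determine the exact range of these two improvements over all loadings, for a rigid clamp and without pointwise bounds on the design. With similar cross sections, for example, a graded modulus always adds at least $5.5\%$ to the strength of the best homogeneous column. No larger guarantee is possible, even among loadings for which shaping alone gives an arbitrarily large gain.

Mathematically, we study the best constant $R_N(n)$ in the inequality
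$$
R_N(n)\Big(\int_0^1|M|^{2/(n+1)}dx\Big)^{n+1}\le\int_0^1\frac{M'^2}{N}\,dx,\qquad M(1)=0,
$$
where the axial force $N$ is non-increasing. Hölder's inequality shows that $\log R_N$ is concave in $n$. Our main result is that it is increasing and concave for $n\ge0$ even after its value for constant $N$ has been subtracted.

The end-loaded column was solved by Keller [2] and by Tadjbakhsh and Keller [3], and size constraints were added in [4, 5]. Existence and multiple eigenvalues are treated in [6]. Self-weight, which depends on the design and is not considered here, is the subject of [7, 8]; a recent account of this literature is given in [9]. These studies optimize for a given loading. We know of no earlier sharp bound on the gain which holds for all loadings.

Related inequalities are known for membranes. Our bound on $G$ for $n=1$ is an analogue of the bound $\pi^2/12$ for the product of principal frequency and torsional rigidity per unit area. For convex plane domains this was conjectured in [10] and proved by Deng [11], who uses a different one-dimensional quotient with a monotone weight. Our upper bound resembles the inequality of Kohler-Jobin [12, 13], but it connects three exponents instead of two. The model for monotonicity and log-concavity after normalization is the work of Berwald [14] and Borell [15] on the moments of a fixed concave function. In our problem the function itself changes with the exponent.

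Section 2 states the problems. In Section 3 we show that the optimal column for any loading is, in distribution, a mixture of scaled copies of the optimal end-loaded column. The bounds and the examples which realize them are obtained in Section 4. Section 5 gives numerical values, explicit isoperimetric inequalities and the limitations of the results.

## 2. FORMULATION OF THE PROBLEM

We use the dimensionless variables of [1]. The column is clamped at $x=0$ and free at $x=1$. Its area is $a(x)$, its modulus is $e(x)$, and its stiffness is $S=ea^n$, where $n>0$. The values $n=1,2,3$ correspond to sandwich sections, similar solid sections and rectangular sections of fixed width. If $\lambda N(x)$ is the axial force, the bending moment at buckling satisfies
$$
(M'/N)'+\lambda M/S=0,\qquad M'(0)=0,\quad M(1)=0. \tag{2.1}
$$

*Definition.* A *loading* is a bounded, non-increasing, right-continuous function $N\ge0$ on $[0,1)$ which is not identically zero. We put $h=\sup\{x:N(x)>0\}$. A *point load* is a loading which is constant on $[0,h)$. An *end load* is a point load with $h=1$.

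The loadings of [1], denoted there by $q+p$, are the Lipschitz continuous ones.

*Definition.* $\mathscr M_N$ is the class of functions $M\not\equiv0$ of the form
$$
M(x)=\int_x^1N\theta\,d\xi,\qquad U(M):=\int_0^1N\theta^2dx=\int_0^h\frac{M'^2}{N}\,dx<\infty .
$$

For measurable $S\ge0$, the buckling load is given by Rayleigh's principle,
$$
\lambda(S,N)=\inf_{M\in\mathscr M_N}\ U(M)\Big/\int_0^1\frac{M^2}{S}\,dx, \tag{2.2}
$$
with the convention $0/0=0$ in the integrand.

*Definition.* A *design* is a pair of measurable functions $a,e\ge0$ with $\int_0^1a\,dx=\int_0^1e\,dx=1$.

Let $\lambda_u=\lambda(1,N)$. Let $\lambda_a$ be the supremum of $\lambda(ea^n,N)$ over designs with $e\equiv1$, and $\lambda_{ae}$ the supremum over all designs. The *gain from shape* and the *gain from non-homogeneity* are
$$
G=\lambda_a/\lambda_u,\qquad H=\lambda_{ae}/\lambda_a .
$$
An asterisk denotes values for $N\equiv1$.

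*Problem I.* For given $n$, determine the set of pairs $(G,H)$ as $N$ ranges over all loadings.

*Problem II.* When upper and lower bounds are imposed on $a$ and $e$, determine a loading for which the best design gains least over the uniform column.

For $n>-1$ we write
$$
k=\frac{n+1}{2},\qquad s=\frac1k,\qquad R_N(n)=\inf_{M\in\mathscr M_N}\frac{U(M)}{\big(\int_0^1|M|^sdx\big)^{n+1}} . \tag{2.3}
$$
Thus $R_N(0)=\lambda_u$. We have $R_N(n)>0$, because $M^2\le U(M)\int_0^1N\,dx$. By Hölder's inequality the logarithm of each quotient in (2.3) is concave in $n$. Hence $\log R_N$ is concave, and therefore continuous, on $(-1,\infty)$.

We shall also need continuity in $N$. The number $R_N(n)^{-1/2}$ is the supremum of $\|\int_x^1\sqrt N\eta\,d\xi\|_s$ over $\|\eta\|_2\le1$. Replacing $N$ by $N_1$ changes each of these functions by at most $\|\sqrt N-\sqrt{N_1}\|_2$ in the maximum norm. So $R_N(n)$ depends continuously on $\sqrt N\in L^2$. The same is true of $\lambda(S,N)$ when $S$ is bounded and bounded away from zero.

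## 3. OPTIMALITY CONDITIONS

The first theorem is in substance contained in [1, 3]. We include a proof because the optimal column is singular at $x=h$.

**Theorem 3.1.** Let $n\ge0$. The infimum (2.3) is attained by a function $M$ with $M(0)=1$ and $M>0$ on $[0,h)$. With $U=U(M)$, $I=\int_0^1M^sdx$ and $\kappa=U/I$, it satisfies
$$
M'=-N\theta,\qquad \theta'=\kappa M^{s-1},\qquad \theta(0)=0,\qquad M\theta\to0\ \text{ as }x\to h. \tag{3.1}
$$
For $n>0$ the area $a=M^s/I$ is optimal when $e\equiv1$, and
$$
\lambda_a=R_N(n),\qquad\lambda_{ae}=R_N(n+1). \tag{3.2}
$$

*Proof.* Weak convergence of $\theta$ in $L^2(N\,dx)$ implies uniform convergence of $M$, so a minimizer exists. Replacing $\theta$ by $|\theta|$, we may assume $\theta\ge0$.

Suppose that $M(x_0)=0$ for some $x_0<h$. Then $\theta=0$ on $(x_0,h)$. Adding $\varepsilon>0$ to $\theta$ on this interval increases $U$ by $O(\varepsilon^2)$ and $I$ by at least a positive multiple of $\varepsilon$, contrary to minimality. Thus $M>0$ on $[0,h)$.

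Variations of $\theta$ which vanish near $h$ now give $\theta=\kappa\int_0^xM^{s-1}d\xi$. Since $\theta$ increases, $M(x)\theta(x)\le\int_x^hN\theta^2d\xi\to0$. This proves (3.1).

For any area $\tilde a$ of unit volume, Hölder's inequality gives $I^{n+1}\le\int M^2\tilde a^{-n}dx$. Hence $\lambda_a\le R_N(n)$.

Now let $a=M^s/I$. The function $w=\theta/M$ satisfies $w'=R_N(n)a^{-n}+Nw^2$. If $\tilde M=\int_x^1N\eta\,d\xi$ and $\eta$ vanishes near $h$, we integrate Picone's identity
$$
(w\tilde M^2)'=R_N(n)\tilde M^2a^{-n}+N(w\tilde M-\eta)^2-N\eta^2
$$
and obtain $U(\tilde M)\ge R_N(n)\int\tilde M^2a^{-n}dx$. Truncation and Fatou's lemma remove the restriction on $\eta$. Thus $\lambda(a^n,N)=R_N(n)$.

Finally, $ea^n\le[(e+na)/(n+1)]^{n+1}$, with equality for $e=a$, and the expression in brackets has integral one. This reduces the second relation in (3.2) to the first. ∎

For $N\equiv1$, (3.1) gives $\theta^2=2k\kappa(1-M^s)$. The relations $1=\int_0^1dM/\theta$ and $I=\int_0^1M^s\,dM/\theta$ yield $\kappa=\frac k2B(k,\frac12)^2$ and $I=2k/(2k+1)$, where $B$ is the beta function. Therefore
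$$
R_*(n)=\frac k2\,B\big(k,\tfrac12\big)^2\Big(1+\frac1{2k}\Big)^{2k-1}. \tag{3.3}
$$
By scaling, a point load of magnitude $c$ at height $h$ has
$$
R_N(n)=R_*(n)/(c\,h^{n+2}). \tag{3.4}
$$

We next describe the optimal column for a general loading in terms of the end-loaded one. Fix $n>0$ and introduce the coordinates
$$
\ell=-s\log M\in[0,\infty),\qquad t=1-e^{-\ell}=1-M^s\in[0,1).
$$
Both are increasing functions of $x$, and are bi-Lipschitz on compact subintervals of $(0,h)$. For a function $f$ of $\ell$, with $a=M^s/I$, we put
$$
\langle f\rangle=\int_0^hf(\ell(x))\,a\,dx,\qquad D(f)=\frac1U\int_0^h\frac{M^2}{N}\Big(\frac{d}{dx}f(\ell(x))\Big)^2dx .
$$
Let $\Theta_*(\ell)=(1-e^{-\ell})^{1/2}$ for $\ell>0$ and $\Theta_*=0$ otherwise. Define
$$
\rho=Ce^{-k\ell}\Theta_*',\qquad W=Ce^{-k\ell}\Theta_*,\qquad \langle f\rangle_*=\int_0^\infty f\rho\,d\ell,\qquad D_*(f)=s\int_0^\infty Wf'^2d\ell ,
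$$
where $C$ makes $\rho$ a probability density. For $\ell>0$,
$$
W=\frac{2t}{1-t}\,\rho,\qquad W'=\rho-kW,\qquad\text{and hence}\quad\int_0^\infty W\,d\ell=s. \tag{3.5}
$$

Under $\rho$, the variable $e^{-\ell}$ has the beta distribution with parameters $k+1$ and $\frac12$. If $\psi$ is the digamma function, the mean and variance of $\ell$ are therefore
$$
\bar\ell=\psi(k+\tfrac32)-\psi(k+1),\qquad V_*=\psi'(k+1)-\psi'(k+\tfrac32),
$$
and $\langle e^\ell\rangle_*=1+1/(2k)$. Differentiating (3.3) with respect to $n$, we find
$$
(\log R_*)'=\log\langle e^\ell\rangle_*-\bar\ell,\qquad(\log R_*)''=\frac12\Big(V_*-\frac1{k(2k+1)}\Big). \tag{3.6}
$$

**Theorem 3.2.** For every loading and every $n>0$ there is a probability measure $\mu$ on $[0,\infty)$ such that
$$
\langle f\rangle=\int\langle f(\cdot+z)\rangle_*\,d\mu(z),\qquad D(f)=\int D_*(f(\cdot+z))\,d\mu(z). \tag{3.7}
$$
The first identity holds for non-negative or integrable $f$, and the second for Lipschitz $f$. Moreover $\int e^zd\mu<\infty$, and $\mu$ is concentrated at one point only if $N$ is a point load.

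*Proof.* Write $\theta^2=F(t)$. By (3.1), $F(0)=0$ and
$$
F'(t)=2k\kappa/N .
$$
Since $N$ is non-increasing, $F$ is convex, and $F'(0+)>0$.

Put $g=\sqrt F$ and consider its Abel transform
$$
m(t)=\frac2\pi\int_0^t\frac{g'(r)}{\sqrt{t-r}}\,dr=\frac2\pi\int_0^1\sqrt{\frac{\Sigma(t,\tau)}{1-\tau^2}}\;d\tau .
$$
Here we have substituted $g(r)=\tau g(t)$, and $\Sigma(t,\tau)$ is the slope of the chord of $F$ between $r$ and $t$. For fixed $\tau$, both ends of the chord move to the right as $t$ increases. By convexity $\Sigma$ is non-decreasing in $t$. (This is the classical argument for the monotonicity of the period of an oscillator; see [16].)

Thus $m$ is continuous and non-decreasing, with $m(0+)=F'(0+)^{1/2}>0$. Let $\nu$ be the measure on $[0,1)$ with $\nu([0,t])=m(t)$. Tonelli's theorem, together with $\int_r^t[(t-y)(y-r)]^{-1/2}dy=\pi$, gives
$$
g(t)=\frac12\int_0^t\frac{m(y)}{\sqrt{t-y}}\,dy=\int(t-r)_+^{1/2}\,d\nu(r). \tag{3.8}
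$$

Set $r=1-e^{-z}$ and regard $\nu$ as a measure in $z$. Then (3.8) becomes
$$
\theta=\int\Theta_*(\ell-z)\,e^{-z/2}\,d\nu(z).
$$
With $d\mu=(CU)^{-1}e^{-(k+1/2)z}d\nu$, and since $M=e^{-k\ell}$, it follows that
$$
\frac{M\theta}{U}=\int W(\ell-z)\,d\mu(z),\qquad\frac{M}{U}\frac{d\theta}{d\ell}=\int\rho(\ell-z)\,d\mu(z).
$$
On the other hand, (3.1) gives $a\,dx=M\,d\theta/U$ and $d\ell/dx=sN\theta/M$. The latter implies $D(f)=(s/U)\int M\theta f'^2d\ell$. This proves (3.7).

The choice $f=1$ shows that $\mu$ has unit mass, and $f=e^\ell$ gives
$$
h/I=\langle e^\ell\rangle=\langle e^\ell\rangle_*\int e^z\,d\mu . \tag{3.9}
$$
The measure $\mu$ has an atom at $0$. If it has no other mass, then $F$ is linear by (3.8), so $N$ is constant on $[0,h)$. ∎

## 4. BOUNDS ON THE GAINS

We first construct the perturbation which will be used to test (2.3) at neighbouring values of $n$.

**Lemma 4.1.** Let $n>0$. There is a function $\phi\in C^1(\mathbb R)$, bounded on $[0,\infty)$ and with Lipschitz derivative, such that
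$$
0\le\phi'\le\tfrac14,\qquad|\phi''|\le\tfrac14,\qquad\langle\phi\rangle_*=0. \tag{4.1}
$$
For every bounded Lipschitz function $\gamma$ on $[0,\infty)$ it satisfies
$$
s\int_0^\infty W\phi'\gamma'\,d\ell+(2-s)\langle\phi\gamma\rangle_*=\langle(\ell-\bar\ell)\gamma\rangle_* . \tag{4.2}
$$
Furthermore,
$$
J:=\langle(\ell-\bar\ell)\phi\rangle_*=\frac{k}{2k+1}-k(k+1)V_* . \tag{4.3}
$$

*Proof.* Consider the recurrence
$$
(j+k-\tfrac12)c_j-(j+\tfrac12)c_{j+1}=\frac{k}{2j(j+1)},\qquad j\ge1. \tag{4.4}
$$
We solve it backwards from $c_i=0$. The bounds
$$
0\le c_j\le\frac1{2j(j+1)}
$$
are preserved at each step, because $j(j+\frac12)/(j+2)\le j-\frac12$ for $j\ge1$. These finite solutions increase with $i$. Their limit solves (4.4) and obeys the same bounds.

For $\ell\ge0$ put $\phi=c_0+\sum_{j\ge1}c_jt^j$, choosing $c_0$ so that $\langle\phi\rangle_*=0$. For $\ell<0$ continue $\phi$ linearly with slope $c_1$. Since $d/d\ell=(1-t)\,d/dt$, we have for $\ell>0$
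$$
\phi'=(1-t)\sum_{j\ge1}jc_jt^{j-1},\qquad\phi''=-\phi'+(1-t)^2\sum_{j\ge2}j(j-1)c_jt^{j-2}.
$$
Now $jc_j\le\frac14$, and $j(j-1)c_j\le(j-1)/6$ for $j\ge2$. Hence $\phi'\in[0,\frac14]$, and the last term in $\phi''$ lies in $[0,\frac16]$. This proves (4.1).

Let $\mathscr L\phi=-s(W\phi')'/\rho+(2-s)\phi$. By (3.5),
$$
k\mathscr L\phi=-2t(1-t)\phi_{tt}-[1-(2k+3)t]\phi_t+(2k-1)\phi .
$$
For $j\ge1$ the coefficient of $t^j$ is $(j+1)[(2j+2k-1)c_j-(2j+1)c_{j+1}]$, which equals $k/j$ by (4.4). As $\ell=\sum t^j/j$, the function $\mathscr L\phi-\ell$ is constant. Averaging against $\rho$ shows that the constant is $-\bar\ell$. Since $W$ vanishes at $0$ and $\infty$, integration by parts gives (4.2).

To prove (4.3), let $\rho_0=e^\ell\rho$ and
$$
\chi=\phi-c_0+k\ell=\sum_{j\ge1}d_jt^j,\qquad d_j=c_j+k/j .
$$
Then
$$
-\frac{(\rho_0\chi)'}{\rho_0}=-(1-t)\chi_t+\Big(k+\frac{1-t}{2t}\Big)\chi .
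$$
For $j\ge1$ the coefficient of $t^j$ is $(j+k-\frac12)d_j-(j+\frac12)d_{j+1}=k^2/j$, again by (4.4). Thus, for some constant $\ell_0$,
$$
-(\rho_0\chi)'=k^2(\ell-\ell_0)\rho_0 . \tag{4.5}
$$
Since $\rho_0\chi$ vanishes at $0$ and $\infty$, $\ell_0$ is the mean of $\ell$ with respect to the weight $\rho_0$:
$$
\ell_0=\psi(k+\tfrac12)-\psi(k)=\bar\ell+\frac1{k(2k+1)} .
$$
We multiply (4.5) by $-(\ell-\bar\ell+1)e^{-\ell}$, whose derivative is $(\ell-\bar\ell)e^{-\ell}$, and integrate by parts. This gives
$$
\langle(\ell-\bar\ell)\chi\rangle_*=k^2(\ell_0-\bar\ell-V_*).
$$
The left side equals $J+kV_*$, and (4.3) follows. ∎

**Theorem 4.2.** For every loading $N$, the function
$$
\Phi(n)=\log\big(R_N(n)/R_*(n)\big)
$$
is non-decreasing and concave on $[0,\infty)$. It is strictly increasing unless $N$ is an end load, and strictly concave unless $N$ is a point load.

*Proof.* For point loads this follows from (3.4). Assume that $N$ is not a point load. Fix $n>0$, so that $k>\frac12$ and $s<2$. Let $M$ and $\mu$ be as in Section 3, and let $\bar z$ and $\sigma^2>0$ be the mean and variance of $\mu$. Variances and covariances below refer to $\langle\cdot\rangle$.

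(i) *Expansion of the quotient.* Let $f$ be bounded and Lipschitz on $[0,\infty)$. Put $\varphi=sf/2$ and $g=1+\varepsilon\varphi(\ell)$. We use $Mg$ as a trial function in (2.3) for the exponent $n+\varepsilon$.

By (3.1), with primes denoting $d/dx$,
$$
\frac{(Mg)'^2}{N}+(M\theta g^2)'=\kappa M^sg^2+\frac{M^2g'^2}{N}.
$$
The boundary terms vanish on integration. Hence $U(Mg)=U[\langle g^2\rangle+\varepsilon^2D(\varphi)]$, and
$$
\log\frac{U(Mg)}{U}=2\varepsilon\langle\varphi\rangle+\varepsilon^2\big[\langle\varphi^2\rangle+D(\varphi)-2\langle\varphi\rangle^2\big]+O(\varepsilon^3).
$$

For the denominator, put $X=\varepsilon\ell+2\log g$. Then
$$
\int_0^h(Mg)^{2/(2k+\varepsilon)}dx=I\,\big\langle e^{X/(2k+\varepsilon)}\big\rangle .
$$
The right side is smooth in $\varepsilon$ near $0$, because $\langle e^\ell\rangle<\infty$. Expanding, we obtain
$$
(2k+\varepsilon)\log\big\langle e^{X/(2k+\varepsilon)}\big\rangle=\varepsilon\langle\ell+2\varphi\rangle-\varepsilon^2\langle\varphi^2\rangle+\frac{s\varepsilon^2}{4}\operatorname{Var}(\ell+2\varphi)+O(\varepsilon^3).
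$$
Subtraction gives, for small $\varepsilon$ of either sign,
$$
\log R_N(n+\varepsilon)\le\log R_N(n)-\varepsilon\big(\log I+\langle\ell\rangle\big)+\frac{s^2\varepsilon^2}{4}Q(f)+O(\varepsilon^3), \tag{4.6}
$$
where
$$
Q(f)=D(f)+(2-s)\operatorname{Var}f-2\operatorname{Cov}(\ell,f)-k\operatorname{Var}\ell .
$$

(ii) *The linear term.* By (3.7), $\langle\ell\rangle=\bar\ell+\bar z$. Using (3.6) and (3.9), we find
$$
-\log I-\langle\ell\rangle=(\log R_*)'(n)+\alpha,\qquad\alpha=\log\int e^{z-\bar z}d\mu-\log h . \tag{4.7}
$$
Since $\sigma^2>0$ and $h\le1$, Jensen's inequality gives $\alpha>0$.

(iii) *The quadratic term.* Choose $f(\ell)=\phi(\ell-\bar z)$. Write $\zeta=z-\bar z$ and $\phi_\zeta=\phi(\cdot+\zeta)$. From $\operatorname{Var}f\le\langle f^2\rangle$ and (3.7),
$$
Q(f)\le\int\Big[D_*(\phi_\zeta)+(2-s)\langle\phi_\zeta^2\rangle_*-2\langle(\ell-\bar\ell+\zeta)\phi_\zeta\rangle_*-kV_*-k\zeta^2\Big]d\mu(z).
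$$
We have $\phi_\zeta=\phi+\zeta\gamma$ with $\gamma=\int_0^1\phi'(\cdot+\tau\zeta)\,d\tau$. By (4.1), $0\le\gamma\le\frac14$ and $|\gamma'|\le\frac14$.

Insert this in the integrand. The cross terms cancel, by (4.2) and $\langle\phi\rangle_*=0$. Equation (4.2), applied with $\phi$ as the test function, evaluates the terms without $\zeta$. The integrand is therefore equal to
$$
-J-kV_*+\zeta^2\Big[D_*(\gamma)+\big\langle(2-s)\gamma^2-2\gamma\big\rangle_*-k\Big].
$$
Here $D_*(\gamma)\le s^2/16<\frac14$ by (3.5), while $(2-s)\gamma^2\le2\gamma$ and $k>\frac12$. So the last bracket is at most $-\frac14$.

By (4.3) and (3.6),
$$
\frac{s^2}{4}(-J-kV_*)=\frac14\Big(V_*-\frac1{k(2k+1)}\Big)=\frac12(\log R_*)''(n).
$$
Subtracting the Taylor expansion of $\log R_*$ from (4.6), we arrive at
$$
\Phi(n+\varepsilon)\le\Phi(n)+\alpha\varepsilon-\frac{s^2\sigma^2}{16}\,\varepsilon^2+O(\varepsilon^3). \tag{4.8}
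$$

(iv) *Conclusion.* By (4.8), the difference between $\Phi$ and an affine function has no local minimum in $(0,\infty)$. Since $\Phi$ is continuous on $[0,\infty)$, it lies strictly above each of its chords, and is thus strictly concave. Then (4.8) shows that $\alpha$ is the slope of a supporting line at $n$. As $\alpha>0$ at every $n>0$, $\Phi$ is strictly increasing. ∎

We can now solve Problem I. Recall that $G_*=R_*(n)/R_*(0)$ and $H_*=R_*(n+1)/R_*(n)$ are given explicitly by (3.3).

**Theorem 4.3.** Let $n>0$. An end load gives $(G,H)=(G_*,H_*)$. Every other loading satisfies
$$
G>G_*,\qquad H_*<H\le H_*\,(G/G_*)^{1/n}, \tag{4.9}
$$
with equality in the last relation if and only if it is a point load.

Conversely, every pair satisfying (4.9) is produced by a loading which consists of at most two concentrated forces. Each such pair is also a limit of pairs produced by Lipschitz loadings.

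*Proof.* By (3.2),
$$
u:=\log(G/G_*)=\Phi(n)-\Phi(0),\qquad v:=\log(H/H_*)=\Phi(n+1)-\Phi(n).
$$
Thus (4.9) reads $0<v\le u/n$. These inequalities and the case of equality follow from Theorem 4.2.

For the converse, consider the loadings
$$
N=\delta+(1-\delta)\mathbf 1_{[0,b)},\qquad0\le\delta\le1,\quad0<b\le1 .
$$
By Section 2, $(u,v)$ is continuous in $(\delta,b)$. It vanishes if $\delta=1$ or $b=1$. For $\delta=0$, (3.4) gives $u=nv=n\log(1/b)$, so the whole ray $u=nv>0$ is attained. It remains to attain a given pair $(u_0,v_0)$ with $0<nv_0<u_0$.

We need three estimates. Enlarging the loading enlarges $\mathscr M_N$ and decreases $U$. Since $N\ge\mathbf 1_{[0,b)}$ and $N\ge\delta$,
$$
e^{-\Phi(0)}\ge b^2,\qquad e^{-\Phi(n+1)}\ge\delta .
$$
Next, if $N=N_1+N_2$, then $M=\int_x^1N\theta\,d\xi$ splits as $M_1+M_2$ with $M_i=\int_x^1N_i\theta\,d\xi$ and $\int N_i\theta^2dx\le U(M)$. The functional $\|\cdot\|_s^{2/(n+2)}$ is subadditive, because $2/(n+2)\le\min(1,s)$. Hence $R_N(n)^{-1/(n+2)}$ is subadditive in $N$, and (3.4) gives
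$$
e^{-\Phi(n)}\le\big(\delta^{1/(n+2)}+b\big)^{n+2}.
$$
With $\delta_0=b^{2+n/2}$, the three estimates imply
$$
e^u\ge2^{-n-2}b^{-n/2}\quad\text{if }\delta\le\delta_0,\qquad\qquad e^v\le\big(1+b^{n/(2n+4)}\big)^{n+2}\quad\text{if }\delta\ge\delta_0 .
$$

Let $b_1=e^{-v_0}$. Choose $b_0<b_1$ so small that, for $b=b_0$, the first of these bounds gives $u\ge u_0$ and the second gives $v\le v_0$. The boundary of the rectangle $0\le\delta\le1$, $b_0\le b\le1$ consists of four consecutive arcs:

1. $\{\delta=1\}\cup\{b=1\}\cup\{\delta=0,\ b\ge b_1\}$, on which $u\le nv_0<u_0$;
2. $\{\delta=0,\ b\le b_1\}$, on which $v\ge v_0$;
3. $\{b=b_0,\ \delta\le\delta_0\}$, on which $u\ge u_0$;
4. $\{b=b_0,\ \delta\ge\delta_0\}$, on which $v\le v_0$.

The Poincaré–Miranda theorem [17] states that two continuous functions on a square have a common zero if the first has opposite signs, in the weak sense, on one pair of opposite sides and the second on the other pair. We map the rectangle homeomorphically onto a square whose sides are these four arcs, and apply the theorem to $u-u_0$ and $v-v_0$.

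The last assertion follows from continuity in $N$, on replacing the jump at $b$ by a steep linear piece. ∎

We turn to Problem II. Its solution rests on a comparison in which the column is kept fixed and only the loading is changed.

**Theorem 4.4.** For every bounded non-increasing stiffness $S\ge0$ and every loading $N$,
$$
\frac{\lambda(S,N)}{\lambda(1,N)}\ge\frac{\lambda(S,1)}{\lambda(1,1)} . \tag{4.10}
$$
Moreover, let $\Lambda(N)$ be the supremum of $\lambda(ea^n,N)$ over designs subject to $a_{\min}\le a\le a_{\max}$ and $e_{\min}\le e\le e_{\max}$, where the bounds admit $a=e=1$. Then $\Lambda(N)/\lambda(1,N)$ is least for the end load.

*Proof.* Suppose first that $S$ and $N$ are bounded away from zero. Let $T=S^\tau$, with $0\le\tau\le1$. Let $(\lambda,M)$ and $(\lambda_1,M_1)$ be the first eigenpairs of (2.1) with stiffness $T$ and loadings $N$ and $1$, respectively, with $M,M_1>0$ on $[0,1)$. We claim that $M/M_1$ is non-increasing.

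The functions $w=-M'/(\lambda NM)$ and $w_1=-M_1'/(\lambda_1M_1)$ vanish at $0$, are positive on $(0,1)$, and tend to infinity at $1$. They satisfy
$$
w'=T^{-1}+\lambda Nw^2,\qquad w_1'=T^{-1}+\lambda_1w_1^2 .
$$
Fix $x_0\in(0,1)$, and put $c=\lambda N(x_0)/\lambda_1$ and $Z=cw$. Then
$$
Z'=cT^{-1}+\lambda_1\frac{N}{N(x_0)}Z^2 .
$$

If $c\ge1$, then $Z'\ge T^{-1}+\lambda_1Z^2$ on $(0,x_0)$. Comparison starting from $x=0$ gives $Z(x_0)\ge w_1(x_0)$.

If $c<1$, then $-(1/Z)'\le T^{-1}Z^{-2}+\lambda_1$ on $(x_0,1)$, and $1/w_1$ satisfies the corresponding equation. Comparison backwards from $x=1$ again gives $Z(x_0)\ge w_1(x_0)$.

Thus $-M'/M\ge-M_1'/M_1$ almost everywhere, which proves the claim.

The first eigenvalue is simple, and
$$
\frac{d}{d\tau}\log\lambda(S^\tau,N)=\int_0^1(\log S)\frac{M^2}{T}\,dx\Big/\int_0^1\frac{M^2}{T}\,dx .
$$
Both $\log S$ and $M^2/M_1^2$ are non-increasing. By Chebyshev's integral inequality with weight $M_1^2/T$, this derivative is at least the corresponding one for the loading $1$. Integration over $\tau$ gives (4.10).

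For general $N$ we use $N+\varepsilon$ and continuity. For general $S$ we then use $\max(S,\varepsilon)$ and monotone convergence in (2.2).

For the second assertion, it suffices by (4.10) to show that $\Lambda(1)$ is approached by admissible designs with bounded non-increasing stiffness. We start with any admissible design and modify it in three steps, each of which preserves all the constraints.

First replace $a,e$ by $(1-\varepsilon)a+\varepsilon$ and $(1-\varepsilon)e+\varepsilon$. The buckling load remains at least $(1-\varepsilon)^{n+1}$ times its former value.

Next replace both functions by their averages over $j$ equal subintervals. As $j\to\infty$, the functions $1/S$ converge boundedly almost everywhere, so the buckling loads converge.

Finally permute the subintervals to make $S$ non-increasing. This does not lower the buckling load. Indeed, in (2.2) we may take $\theta\ge0$, so that $M^2$ is non-increasing, and for such $M$ the permutation does not increase $\int M^2/S\,dx$. ∎

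## 5. NUMERICAL VALUES AND DISCUSSION

From (3.3), the values of $R_*(n)$ for $n=0,1,2,3,4$ are
$$
\frac{\pi^2}{4},\qquad3,\qquad\frac{\pi^2}{3},\qquad\frac{125}{36},\qquad\frac{729\pi^2}{2000}.
$$
Theorem 4.3 then gives $G\ge G_*$ and $H_*\le H\le KG^{1/n}$, with the following best possible constants.

| $n$ | $G_*$ | $H_*$ | $K=H_*G_*^{-1/n}$ |
|---|---|---|---|
| 1 | $12/\pi^2\approx1.2159$ | $\pi^2/9\approx1.0966$ | $0.9019$ |
| 2 | $4/3$ | $125/(12\pi^2)\approx1.0554$ | $0.9140$ |
| 3 | $125/(9\pi^2)\approx1.4072$ | $6561\pi^2/62500\approx1.0361$ | $0.9246$ |

We make the following observations.

(1) The values $G_*$ are the classical end-load gains [3, 4], which appear in [1] as limits for a large end force. They are lower bounds for every loading. By (4.10), the optimal end-loaded column itself achieves at least this gain under any loading, without being redesigned.

(2) Hölder's inequality alone gives $1\le H\le G^{1/n}$. Theorem 4.3 replaces both sides by their best possible forms and shows that no further relation between $G$ and $H$ exists.

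(3) A large gain from shape does not imply a large gain from non-homogeneity. For any $G>G_*$, two concentrated forces can bring $H$ arbitrarily close to $H_*$.

The results also give explicit isoperimetric inequalities. In [1] the optimal load is found in closed form only for $n=1$. In that case (3.1) gives $\theta=\kappa x$, and so
$$
R_N(1)=\Big(\int_0^1Nx^2dx\Big)^{-1},\qquad a_1(x)=R_N(1)\int_x^1N\xi\,d\xi ,
$$
where $a_1$ is the optimal area. The left side of (4.7) is $\int a\log a\,dx$, and $(\log R_*)'(1)=\log6-\frac53$. Hence $\Phi$ has a supporting line at $n=1$ with slope
$$
\alpha_1=\int_0^1a_1\log a_1\,dx-\log6+\tfrac53 .
$$
Theorem 4.2 now yields, for every loading and every $n\ge1$,
$$
\frac{R_*(n)}{3\int_0^1Nx^2dx}\le\lambda_a\le\frac{R_*(n)\,e^{(n-1)\alpha_1}}{3\int_0^1Nx^2dx},\qquad H_*\le H\le H_*e^{\alpha_1}. \tag{5.1}
$$
Both upper bounds are equalities for every point load.

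For the uniform load $N=1-x$ we have $a_1=2(1-x)^2(1+2x)$ and $\alpha_1=\frac{11}{16}\log3-\frac7{12}$. With $n=2$, (5.1) gives $13.15<\lambda_a<15.63$ and $1.055<H<1.254$, without solving the differential equation.

In dimensional terms, let a column of length $L$, volume $V$ and mean modulus $\bar E$ have stiffness $\bar kEA^2$. Let it carry the forces $\lambda_0\,dP(X)$ at heights $X$. The lower bound in (5.1) says that the best homogeneous column attains
$$
\lambda_0\ \ge\ \frac{\pi^2}{3}\,\frac{\bar k\bar EV^2}{L\int X^3\,dP(X)} ,
$$
with equality only for an end load. If the modulus is also optimized, $\pi^2/3$ is replaced by $125/36$.

Two restrictions should be noted. First, the clamp must be rigid. An elastic clamp of compliance $\beta>0$ adds $\beta M(0)^2$ to the denominator of (2.2). For a unit point load at height $h$ we have $\sup M(0)^2/U(M)=h$. It follows that the reciprocals of $\lambda_u$, $\lambda_a$ and $\lambda_{ae}$ all equal $\beta h+O(h^2)$. Thus $(G,H)\to(1,1)$ as $h\to0$, and for $n=1,2,3$ each of the tabulated bounds fails.

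Second, under pointwise bounds on the design, Theorem 4.4 controls $\lambda_a/\lambda_u$ and $\lambda_{ae}/\lambda_u$. We have not determined the range of $\lambda_{ae}/\lambda_a$ in that case.
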